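# Sparseness vs Sample Complexity: Worst-Case Lower Bounds for Kernel Classifiers on Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel classifiers obtain sparse solutions by giving up the estimation of conditional probabilities in some range. We show that this is costly even when only the label is wanted. We consider logistic models on the unit ball of $\mathbb R^d$, $d\ge6$, with bounded log-odds and an arbitrary marginal. For the SVM with offset, using any continuous kernel and any regularization parameter fixed before the data are seen, the worst-case excess classification risk is at least $(d\,n^{1/d})^{-\kappa}$. Here $\kappa$ depends only on the bound on the log-odds.

A bound of the same form holds for every sparse convex loss that has polynomial growth and satisfies a Hölder condition, under two provisos: the models reach the range where the loss is sparse, and affine functions are lightly penalized. Under the corresponding provisos, no convex loss of polynomial growth that fails to identify conditional probabilities has a dimension-free polynomial rate. The logistic and L2-SVM losses do have such rates.

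**Keywords:** kernel methods, support vector machines, sparseness, conditional probabilities, lower bounds

## 1. Introduction

In binary classification we observe a sample $T=((x_1,y_1),\dots,(x_n,y_n))$, drawn independently from a distribution $P$ on $\mathcal X\times\{\pm1\}$, and predict new labels by the sign of a function $f_T$. A kernel classifier takes $f_T=h_T+a_T$, where

$$(h_T,a_T)\in\arg\min_{h\in H,\ a\in\mathcal A}\ \lambda\|h\|_H^2+\frac1n\sum_{i=1}^n\phi\big(y_i(h(x_i)+a(x_i))\big).\tag{1}$$

The space $H$ is the reproducing kernel Hilbert space of a kernel $k$, the loss $\phi$ is convex, and $\lambda>0$. The unpenalized part $\mathcal A$ is a linear space of affine functions. The usual choices are $\{0\}$ and the constants, the latter being called an offset.

Bartlett and Tewari (2007) showed that such a classifier can be sparse only in a range of values of $\eta(x)=P(Y=1\mid X=x)$ that its loss cannot tell apart. If all we want is the label, this looks like a good bargain. It agrees with the advice of Vapnik (1998) not to solve a harder problem than the one posed, and it does not affect consistency. But is it free? Does a loss that cannot estimate $\eta$ need more examples in order to classify? If so, can a well-chosen kernel make up the difference?

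We answer these questions for the logistic model, in which the log-odds are affine and bounded by $B$. Here the logistic loss and the L2-SVM loss $(1-t)_+^2$ achieve excess risk $O(n^{-c})$ in every dimension and for every marginal. We prove the following for convex losses of polynomial growth.

- The SVM with offset has worst-case excess risk at least $(d\,n^{1/d})^{-\kappa}$ for $d\ge 6$. It therefore needs $2^d$ examples to reach an accuracy that is only polynomially small in $d$.
- The same is true of every sparse loss satisfying a Hölder condition, as soon as $B$ is large enough for sparseness to appear. Here we require that affine functions be unpenalized or lightly penalized, as they are in the classifiers that achieve $O(n^{-c})$.
- With the same requirement and no Hölder condition, a dimension-free polynomial rate is impossible for any loss that confuses two of the conditional probabilities occurring in the model.

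The bounds hold for every continuous kernel and every $\lambda$. Both may depend on $n$ and $d$, though not on the sample. For the SVM we also allow a data-dependent $\lambda$ above a threshold. The hard distribution depends on $n$ and on the classifier, and its marginal has finite support.

The closest earlier work is that of Daniely, Linial and Shalev-Shwartz (2014) on agnostic learning of halfspaces. We borrow the outline of their argument: approximate the feature map by a subspace, control that subspace with a light auxiliary measure, and average over directions to reduce to polynomials. Their label noise is adversarial, so their bounds apply to all convex losses alike. They also assume that the algorithm nearly minimizes the population surrogate risk. Our labels follow a logistic model, our bounds separate one loss from another, and we analyze (1) itself, whether or not it overfits.

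Failures of convex losses over linear classes were shown by Long and Servedio (2010) and Ben-David et al. (2012). Kamath, Montasser and Srebro (2020) prove lower bounds for all kernels under the squared loss, and explain why the 0-1 loss is harder to treat. On the positive side, the rates of Steinwart and Scovel (2007) for Gaussian SVMs have exponent close to $1/(d+2)$ on logistic models. Our result shows that no kernel removes the factor $1/d$. Under further assumptions on the distribution, SVMs can be much faster (Cabannes and Vigogna, 2023).

## 2. Notation and Known Results

Let $\mathcal X$ be the closed unit ball of $\mathbb R^d$ and let $\sigma(\theta)=1/(1+e^{-\theta})$. For $B>0$, the class $\mathcal L_B$ consists of all $P$ such that $\eta(x)=\sigma(w\cdot x+w_0)$ and $|w\cdot x+w_0|\le B$ on $\mathcal X$. With the convention $\operatorname{sign}(0)=1$, the excess risk of $f$ is

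$$\mathcal E(f)=\mathbb E_x\big[\,|2\eta(x)-1|\,I_{(\operatorname{sign}f(x)\ne\operatorname{sign}(2\eta(x)-1))}\big].$$

We write $R_{\phi,P}(f)$ and $R_{\phi,T}(f)$ for the mean of $\phi(yf(x))$ under $P$ and over $T$. Throughout we assume:

**(A1)** The loss $\phi:\mathbb R\to[0,\infty)$ is convex, grows at most polynomially, and is differentiable at $0$ with $\phi'(0)<0$.

The last condition is classification calibration (Bartlett, Jordan and McAuliffe, 2006). The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $\phi$, $B$ and the point $t_*$ chosen below.

A *machine* is a triple $(k,\lambda,\mathcal A)$ with $k$ continuous. We assume that (1) has a solution and that one is selected measurably. Solutions exist, for instance, when $\mathcal A=\{0\}$ or $\phi$ is the hinge loss $(1-t)_+$. Comparison with the zero function gives

$$\lambda\|h_T\|^2+R_{\phi,T}(f_T)\le\phi(0).\tag{2}$$

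The quantity we study is the worst-case expected excess risk

$$W=\sup_{P\in\mathcal L_B}\mathbb E\,\mathcal E(f_T).$$

To say what a light penalty is, define the *price* of a function $g$ as the seminorm

$$\operatorname{pr}(g)=\inf\{\sqrt\lambda\,\|h\|+\|h+a-g\|_\infty:\ h\in H,\ a\in\mathcal A\}.$$

Let $\Pi_0=\operatorname{pr}(1)$, and let $\Pi_1$ be the supremum of $\operatorname{pr}(g)$ over affine $g$ with $\|g\|_\infty\le1$. An offset gives $\Pi_0=0$, and an unpenalized affine part gives $\Pi_1=0$. Adding $1+x\cdot x'$ to any kernel gives $\Pi_1\le\sqrt\lambda$.

Put $C(\eta,t)=\eta\phi(t)+(1-\eta)\phi(-t)$, and let $F^*_\phi(\eta)$ be the set of real minimizers of $C(\eta,\cdot)$. The loss identifies conditional probabilities if these sets are disjoint. If they are not, symmetry and calibration give a $t_*>0$ such that

$$\{\eta:t_*\in F^*_\phi(\eta)\}=[\gamma,\gamma'],\qquad \tfrac12\le\gamma<\gamma'\le1.$$

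We call $[\gamma,\gamma']$ a *blind interval* and write $\theta_*=\log(\gamma/(1-\gamma))$.

Bartlett and Tewari (2007), building on Steinwart (2003), showed that sparseness on noisy data requires a blind interval $[\gamma,1]$, with $t_*$ the smallest minimizer of $\phi$. We call a loss with such an interval *sparse*. For a family of these losses, and under conditions on the kernel, the distribution and $\lambda$, they proved that the fraction of support vectors tends to

$$\mathbb E_x\min\Big\{1,\ \frac{\min\{\eta(x),1-\eta(x)\}}{1-\gamma}\Big\}.\tag{3}$$

The hinge loss has $\gamma=1/2$. Some of our results use a Hölder condition next to $\pm t_*$:

**(A2)** For small $s>0$, $\ |\phi'_-(t_*)-\phi'_-(t_*-s)|+|\phi'_+(-t_*+s)-\phi'_+(-t_*)|\le Ks^c$.

This holds, for example, for every loss made of finitely many polynomial pieces.

We will compare our lower bounds with the following upper bound. Its proof combines the kernel construction of Shalev-Shwartz, Shamir and Sridharan (2011) with the comparison inequality of Zhang (2004).

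**Proposition 1** *Assume (A1) and that $\phi'$ is Lipschitz near $0$. Suppose some function $f^*$, real analytic on a neighborhood of $[-B,B]$, satisfies $f^*(\theta)\in F^*_\phi(\sigma(\theta))$ for $|\theta|\le B$. Take $k(x,x')=1/(1-x\cdot x'/2)$, $\mathcal A=\{0\}$ and $\lambda=n^{-c_1}$, with $c_1>0$ a small enough constant. Then $\max\{W,\Pi_1\}\le Kn^{-c}$ for all $n$ and $d$.*

**Proof** By Bernstein's approximation theorem, $f^*$ is within $Ke^{-cj}$ on $[-B,B]$ of a polynomial of degree $j$. Composing this polynomial with the log-odds gives a polynomial $Q$ in $u\cdot x$, for a unit vector $u$. It is bounded by $K$ on $[-1,1]$, so its coefficients are at most $K^{j+1}$ in size.

Since $k=\sum_i2^{-i}(x\cdot x')^i$, the function $(u\cdot x)^i$ has norm at most $2^{i/2}$. Hence $\Pi_1\le K\sqrt\lambda$ and $\|Q\|\le K^{j+1}$. Taking $j$ to be a small multiple of $\log(1/\lambda)$ gives

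$$\lambda\|Q\|^2+R_{\phi,P}(Q)-\inf_fR_{\phi,P}(f)\le K\lambda^c.$$

On the ball $\lambda\|h\|^2\le\phi(0)$, the usual Rademacher bound and (A1) give $\mathbb E\sup|R_{\phi,T}-R_{\phi,P}|\le K\lambda^{-K}n^{-1/2}$. For small $c_1$, the expected excess $\phi$-risk of $f_T$ is therefore at most $Kn^{-c}$.

Finally, a value $t$ of the wrong sign has $C(\eta,t)\ge\phi(0)$, whereas $\inf_tC(\eta,t)\le\phi(0)-c(2\eta-1)^2$. So $\mathcal E(f)^2$ is at most $K$ times the excess $\phi$-risk. ■

The proposition applies for every $B$ to the logistic loss, with $f^*(\theta)=\theta$, and to the L2-SVM, with $f^*(\theta)=\tanh(\theta/2)$.

## 3. Preliminary Results

From now on, fix a blind interval and assume $B>\theta_*$. In this section we construct weighted point sets in the plane on which an affine function makes a classification error and yet nearly minimizes the loss among all polynomials of a given degree. Kernels enter only in Section 4.

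Let $\beta=(B-\theta_*)/2$ and $\bar\eta(s)=\sigma(\theta_*+\beta s)$. Write $C'_-$ and $C'_+$ for the one-sided derivatives of $C$ in $t$.

**Lemma 2** *There are constants $L_0\in(0,1/300]$ and $c_0>0$ such that the following hold for $|s|\le L_0$.*

1. *The slope of $C(\bar\eta(s),\cdot)$ jumps by at least $c_0$ at both $t_*$ and $-t_*$.*
2. *If $s>0$, then $C(\bar\eta(s),t)-C(\bar\eta(s),t_*)\ge c_0s|t-t_*|$ for all $t$.*
3. *If $s<0$, then $C'_-(\bar\eta(s),t_*)\ge2c_0|s|$.*
4. *We have $|2\bar\eta(s)-1|\ge c_0|s|$. If $\gamma>1/2$, then $\bar\eta(s)>1/2$.*

**Proof** The functions

$$C'_-(\eta,t_*)=\eta\phi'_-(t_*)-(1-\eta)\phi'_+(-t_*),\qquad C'_+(\eta,t_*)=\eta\phi'_+(t_*)-(1-\eta)\phi'_-(-t_*)$$

are affine in $\eta$ and positive at $\eta=0$. The second is non-negative at $\gamma'$, so it is positive on $[0,\gamma')$. Since $\gamma$ is the left end of the blind interval, the first must vanish at $\gamma$. It is therefore a positive multiple of $\gamma-\eta$. As $\bar\eta(0)=\gamma$ and $\bar\eta'(0)>0$, parts 2, 3 and 4 follow.

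We have also shown that $C(\gamma,\cdot)$ has a kink at $t_*$. Thus $\phi$ has a kink at $t_*$ or at $-t_*$. This gives part 1, because $\bar\eta(s)$ is bounded away from $0$ and $1$. ■

The left derivative of a convex function is left continuous. By part 3, for each $r\in(0,L_0]$ we can therefore choose $\delta(r)\in(0,t_*]$ such that

$$C'_-(\bar\eta(-r),\,t_*-\delta(r))\ge c_0r.\tag{4}$$

Under (A2) we can take $\delta(r)\ge cr^K$.

Write points of the plane as $z=(z',z'')$.

**Definition 3** *Let $m\ge2$. Consider points $z_0,\dots,z_J\in[-L,L]^2$, weights $p_j\ge0$, real coefficients $\mu_j$ and an affine function $g$ on the plane. Put $\eta_j=\bar\eta(z_j')$, $g_j=g(z_j)$, $G=\max_{[-2,2]^2}|g|$ and*

$$D_j(t)=p_j\big[C(\eta_j,t)-C(\eta_j,g_j)\big]-\mu_j(t-g_j).$$

*These data form a* trap *of order $m$, width $L$ and size $\Gamma$ if the following hold.*

- **(T1)** *$\sum_j\mu_jq(z_j)=0$ for every polynomial $q$ of degree less than $m$.*
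- **(T2)** *$D_0\ge0$, and $D_0(t)\ge4$ whenever $\operatorname{sign}t=\operatorname{sign}(2\eta_0-1)$. Also, $\sum_{j\ge1}\inf_tD_j(t)\ge-1$.*
- **(T3)** *$p_0\ge1$, and each of $m$, $J+1$, $\sum p_j$, $\sum|\mu_j|$, $1/|2\eta_0-1|$, $G$ and $\phi(\pm(G+2))$ is at most $\Gamma$.*

By (T1) and (T2), a polynomial of degree less than $m$ that classifies $z_0$ correctly has a larger weighted loss than $g$. Note that $D_j\ge0$ whenever $\mu_j$ is $p_j$ times a subgradient of $C(\eta_j,\cdot)$ at $g_j$.

**Theorem 4** *Let $m\ge2$, $0<L\le L_0$ and $0<r\le L/2$, and put $\Lambda=\exp(4m\sqrt{r/L})$.*

1. *If $\gamma=1/2$, there is a trap of order $m$, width $L$ and size $Km\Lambda/r$ in which $g$ is constant.*
2. *If $\gamma>1/2$, there is a trap of order $m$, width $L$ and size $(m/L)^K\Lambda/(r\,\delta(r))$.*

**Proof** Let $s_1,\dots,s_m$ be the extremal points of the Chebyshev polynomial of degree $m-1$ for the interval $[r,L]$. Lagrange interpolation gives

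$$q(-r)=\sum_i\alpha_iq(s_i)\qquad(\deg q<m).\tag{5}$$

The $\alpha_i$ alternate in sign, so $\sum|\alpha_i|$ is the absolute value of that Chebyshev polynomial at $-r$. Hence

$$\sum_i|\alpha_i|=\cosh\Big((m-1)\operatorname{arccosh}\Big(1+\frac{4r}{L-r}\Big)\Big)\le\Lambda.$$

In both constructions $g=t_*$ at the points $(s_i,0)$. By Lemma 2, part 2, such a point can carry a coefficient $\mu_j$ of either sign, since the weight

$$p_j=|\mu_j|/(c_0r)\tag{6}$$

makes $D_j\ge0$. This freedom of sign is what the blind interval provides.

(Part 1) Take $g=t_*$ and $z_0=(-r,0)$, so that $\eta_0<1/2$. Let $p_0=\max\{1,4/(c_0t_*)\}$ and $\mu_0=p_0C'_+(\eta_0,t_*)$. Then $D_0\ge0$. For $t<0$, the jump at $t_*$ gives $D_0(t)\ge p_0c_0(t_*-t)\ge4$.

Give each point $(s_i,0)$ the coefficient $-\mu_0\alpha_i$ and the weight (6). Then (T2) holds, and (T1) follows from (5). The bounds in (T3) follow from $|\mu_0|\le K$ and Lemma 2, part 4.

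(Part 2) Write $\delta=\delta(r)$. Let $\ell=c_2L^2/m^4$, where $c_2$ is a small constant chosen below. In particular, $2t_*\ell\le L$. Take

$$g(z)=t_*+z''/\ell,\qquad z_0=(-r,-2t_*\ell),\qquad z_1=(-r,-\delta\ell).$$

Then $\eta_0=\eta_1>1/2$, $g_0=-t_*$ and $g_1=t_*-\delta$. Choose $p_0$ as before and put $\mu_0=p_0C'_-(\eta_0,-t_*)$. This is negative, because $C(\eta_0,\cdot)$ has negative slope at $0$. We have $D_0\ge0$, and the jump at $-t_*$ gives $D_0(t)\ge4$ for $t\ge0$.

For polynomials in one variable, define

$$\nu(q)=-q(-2t_*\ell)+\frac{2t_*}{\delta}\,q(-\delta\ell)-\Big(\frac{2t_*}\delta-1\Big)q(0).$$

This functional vanishes on affine functions. For $\deg q<m$, Taylor's formula and Markov's inequality for polynomials give

$$|\nu(q)|\le3t_*^2\ell^2\max_{[-L,L]}|q''|\le\frac{3t_*^2m^4\ell^2}{L^2}\max_{[-L,L]}|q|.$$

By duality and Carathéodory's theorem, there are at most $m+1$ points $\tilde s_i\in[-L,L]$ such that

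$$\nu(q)=\sum_i\tilde\alpha_iq(\tilde s_i)\quad(\deg q<m),\qquad\sum_i|\tilde\alpha_i|\le Km^4\ell^2/L^2.\tag{7}$$

We complete the trap with the following points and coefficients:

- $z_1$, with coefficient $\mu_1=2t_*|\mu_0|/\delta$;
- each $(s_i,0)$, with coefficient $-(2t_*/\delta-1)|\mu_0|\alpha_i$;
- each $(-r,\tilde s_i)$, with coefficient $-|\mu_0|\tilde\alpha_i$.

Applying (5) on the line $z''=0$ and (7) on the line $z'=-r$ proves (T1).

It remains to choose the weights. Let $p_1=\mu_1/C'_-(\eta_0,t_*-\delta)$. By (4), $0<p_1\le K/(r\delta)$, and $D_1\ge0$. The points $(s_i,0)$ receive the weights (6), which sum to at most $K\Lambda/(r\delta)$.

For the points $(-r,\tilde s_i)$, note that $G=t_*+2/\ell$, and let $C_G$ be the smaller of $C(\eta_0,G)$ and $C(\eta_0,-G)$. The larger of the two is at most $KC_G$. Also $C_G\ge cG\ge2\phi(0)$ when $c_2$ is small. Convexity then gives $C(\eta_0,t)\ge C_G|t|/(2G)$ for $|t|\ge G$. With the weight $p_j=2G|\mu_j|/C_G$, it follows that for all $t$,

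$$p_jC(\eta_0,t)-\mu_jt\ge-G|\mu_j|,\qquad p_jC(\eta_0,g_j)-\mu_jg_j\le KG|\mu_j|.$$

Hence $D_j\ge-KG|\mu_j|$. By (7), these lower bounds sum to at least $-Km^4\ell/L^2=-Kc_2$. This is at least $-1$ for small $c_2$, which proves (T2).

The weights of these last points sum to at most $K$. Finally $G\le Km^4/L^2$, so (A1) and the bounds above give (T3). ■

## 4. Worst-Case Excess Risk

We now show that a trap defeats every machine for which $g$ is cheap. Either the machine fits noise on some set of points, or the trap can be placed in $\mathcal X$ so that averages of $f_T$ nearly satisfy (T1).

### 4.1 Four Lemmas

Write $\Phi(x)=k(x,\cdot)$. The first lemma is a version of the dichotomy of Daniely et al. (2014). Its use of the Sauer–Shelah lemma follows Szarek and Talagrand (1989).

**Lemma 5** *Let $\mathcal X'\subseteq\mathcal X$ be compact, let $N\ge1$ and let $\tau>0$. At least one of the following holds.*

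- (a) *There is a set $S\subseteq\mathcal X'$ of $N$ points on which every $\pm1$ pattern is interpolated by some $h\in H$ with $\|h\|^2\le4N/\tau$.*
- (b) *There is a subspace $H_0\subseteq H$ of dimension at most $2N$ with $\operatorname{dist}(\Phi(x),H_0)^2\le\tau$ for all $x\in\mathcal X'$.*

**Proof** If the vectors $\Phi(x)$, $x\in\mathcal X'$, span fewer than $2N$ dimensions, then (b) holds. Otherwise choose $x^1,\dots,x^{2N}\in\mathcal X'$ to maximize the Gram determinant. Let $v_i$ be the squared distance from $\Phi(x^i)$ to the span of the other chosen vectors. By maximality, every $\Phi(x)$ with $x\in\mathcal X'$ is within squared distance $v_i$ of that span. So (b) holds if some $v_i\le\tau$.

If not, the dual basis $e_i$, which satisfies $e_i(x^l)=I_{(i=l)}$, has $\|e_i\|^2=1/v_i<1/\tau$. For uniform random signs, $\mathbb E\|\sum\varepsilon_ie_i\|^2<2N/\tau$. Hence at least $2^{2N-1}$ patterns have $\|\sum\varepsilon_ie_i\|^2\le4N/\tau$. This number exceeds $\sum_{i<N}\binom{2N}i$. By the Sauer–Shelah lemma these patterns shatter $N$ of the points, which is (a). ■

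**Lemma 6** *There is a constant $K_0$ with the following property. Suppose (a) holds with $\tau=\xi\lambda n$, where $\xi\le1$, and suppose $R=n/N$ satisfies $\xi\sqrt R\ge K_0$. Then $W\ge1/(100\sqrt R)$.*

**Proof** Take the uniform marginal on $S$ and the constant $\eta$ with $2\eta-1=1/\sqrt R$. For large $K_0$ this distribution is in $\mathcal L_B$.

Let $n_x^\pm$ count the labels $\pm1$ observed at $x\in S$, and put $\Delta_x=n_x^+-n_x^-$. This has mean $\sqrt R$ and variance $R-1/N$, so $\mathbb E|\Delta_x|\le\sqrt{2R}$. The Berry–Esseen error for $\Delta_x$ is $O(R^{-1/2})$. For large $K_0$ we therefore have $\Pr(\Delta_x\le-\sqrt R)\ge1/50$.

Let $\hat C_x(t)=n_x^+\phi(t)+n_x^-\phi(-t)$. Since $\hat C_x(t)\ge2\min\{n_x^+,n_x^-\}\phi(0)$, inequality (2) gives

$$\mathbb E\,\lambda\|h_T\|^2\le\frac{\phi(0)}n\sum_{x\in S}\mathbb E|\Delta_x|\le\phi(0)\sqrt{2/R}.$$

Optimality in $h$ gives $2\lambda nh_T=\sum_{x\in S}\alpha_x\Phi(x)$ with $-\alpha_x\in\partial\hat C_x(f_T(x))$. Taking the inner product with an interpolant of the signs of the $\alpha_x$, we get

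$$\sum_{x\in S}|\alpha_x|\le2\lambda n\|h_T\|\sqrt{4N/\tau}=4N\sqrt{\lambda\|h_T\|^2R/\xi}.$$

If $\Delta_x\le-\sqrt R$ and $f_T(x)\ge0$, then $-\alpha_x\ge\hat C_x'(0)\ge|\phi'(0)|\sqrt R$. By the last two displays, the expected number of such points is at most $KN(\xi\sqrt R)^{-1/2}$, which is at most $N/100$ for large $K_0$. So $f_T$ is negative on at least $N/100$ points in expectation. Each of them contributes $1/(N\sqrt R)$ to the excess risk. ■

Next we place the plane in $\mathcal X$. Suppose $2m+2\le d$. Let $u\in\mathbb R^{2m}$ and $v\in\mathbb R^2$ be the first $2m+2$ coordinates of $x$, and let $\mathcal X'$ be the part of $\mathcal X$ where the other coordinates vanish. Put $\zeta=1/\sqrt{32m}$. For $A\in[-\zeta,\zeta]^{2\times2m}$ and $b\in[-1/8,1/8]^2$, define

$$z(x)=v-Au-b.$$

This affine map sends $\mathcal X$ into $[-2,2]^2$. Let $\pi_j$ be the law of the point $(u,Au+b+z_j)$ when $u$ is uniform on $[-\zeta,\zeta]^{2m}$. For $L\le1/300$, it is supported on $\{x\in\mathcal X':z(x)=z_j\}$.

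The following lemma is a form of the smoothing property of the Radon transform.

**Lemma 7** *Suppose (T1) holds, with $L\le1/300$. Let $F$ be a continuous map from $\mathcal X'$ into the unit ball of a Hilbert space. Then, for some $A$ and $b$,*

$$\Big\|\sum_j\mu_j\int F\,d\pi_j\Big\|\le8\,(300L)^m\sum_j|\mu_j|.$$

**Proof** Regard $F$ as a function of $(u,v)$, extended by zero. Its range is separable. Let $F_1$ be one of its coordinates in an orthonormal basis, and for all $b\in\mathbb R^2$ put

$$I(A,b)=\sum_j\mu_j\,\mathbb E_uF_1(u,Au+b+z_j).$$

Let $\hat F_1$ be the Fourier transform of $F_1$ in $v$. The transform of $I$ in $b$ is

$$\hat I(A,\omega)=\Big(\sum_j\mu_je^{i\omega\cdot z_j}\Big)\,\mathbb E_u\big[e^{i(A^\top\omega)\cdot u}\hat F_1(u,\omega)\big].$$

By (T1) and Taylor's formula, the first factor has modulus at most $\|\mu\|_1(2L\|\omega\|_\infty)^m/m!$.

Choose $A$ uniformly at random. The density of $A^\top\omega$ is at most $(2\zeta\|\omega\|_\infty)^{-2m}$. By Plancherel's theorem in $u$, the mean square of the second factor is at most

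$$\Big(\frac{2\pi}{4\zeta^2\|\omega\|_\infty}\Big)^{2m}\mathbb E_u|\hat F_1(u,\omega)|^2=\Big(\frac{16\pi m}{\|\omega\|_\infty}\Big)^{2m}\mathbb E_u|\hat F_1(u,\omega)|^2.$$

The powers of $\|\omega\|_\infty$ cancel, and $(32\pi mL)^m/m!\le(300L)^m$. Plancherel's theorem in $b$ now gives

$$\mathbb E_A\int I(A,b)^2\,db\le\|\mu\|_1^2\,(300L)^{2m}\,\mathbb E_u\int F_1(u,v)^2\,dv.$$

Sum over the coordinates of $F$, using $\int\|F(u,v)\|^2dv\le\pi$. Then restrict $b$ to its square, which has area $1/16$. Since $16\pi<64$, some pair $(A,b)$ satisfies the claim. ■

The measures $\pi_j$ are continuous, and we need measures whose atoms are each sampled many times. The last lemma combines the conclusions of Carathéodory's theorem and Maurey's lemma.

**Lemma 8** *Let $\pi$ be uniform on a finite set of at least $M$ points. Let $V$ be a space of functions that contains the constants and has dimension at most $M$. Let $\Psi$ be a map into a Hilbert space with $\|\Psi\|^2\le\tau$, where $\tau>0$. Then some probability measure $\pi'$ on at most $3M$ of the points agrees with $\pi$ on $V$ and satisfies $\|\int\Psi\,d(\pi'-\pi)\|^2\le3\tau/M$.*

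**Proof** Consider the weight vectors $w$ that have entries in $[0,1/M]$ and agree with $\pi$ on $V$. They form a polytope containing $\pi$. Let $\pi'$ minimize

$$Q(w)=\Big\|\int\Psi\,d(w-\pi)\Big\|^2-3\tau\sum_xw_x^2$$

over this polytope. Since $Q(\pi')\le Q(\pi)\le0$ and $\sum(\pi'_x)^2\le1/M$, the error bound holds.

Suppose that $l\ge2M$ entries of $\pi'$ lie strictly between $0$ and $1/M$. The directions that are supported on these entries and annihilate $V$ form a space of dimension at least $l/2$. On these $l$ coordinates, the quadratic form $\|\sum y_x\Psi(x)\|^2$ has trace at most $l\tau$. It is therefore at most $2\tau$ at some unit vector of that space. Along this vector $Q$ is strictly concave, which contradicts minimality. So $l<2M$, and at most $M$ further entries equal $1/M$. ■

### 4.2 The Lower Bound and Its Proof

For $d\ge6$, define

$$\rho(n,d)=\min\{\,l\,n^{1/l}:\ l=6,\dots,d\,\}.$$

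Thus $\max\{6,\log n\}\le\rho\le d\,n^{1/d}$, and $\rho=O(\log n)$ when $d\ge\log n$.

**Theorem 9** *Let $\phi$ satisfy (A1) and have a blind interval $[\gamma,\gamma']$, and let $B>\log(\gamma/(1-\gamma))$.*

1. *If $\gamma=1/2$, there is a constant $\kappa$ such that every machine satisfies $\max\{W,\Pi_0\}\ge\rho(n,d)^{-\kappa}$ for all $n\ge1$ and $d\ge6$.*
2. *If (A2) holds, there is a constant $\kappa$ such that every machine satisfies $\max\{W,\Pi_1\}\ge\rho(n,d)^{-\kappa}$ for all $n\ge1$ and $d\ge6$.*
3. *In every case, for each $\varepsilon>0$ there is an $n_0$ such that every machine satisfies $\max\{W,\Pi_1\}\ge n^{-\varepsilon}$ for all $n\ge n_0$ and $d\ge2\log n+4$.*

*The constants $\kappa$ and $n_0$ do not depend on the machine or on $d$.*

The theorem follows from Theorem 4 and the next proposition.

**Proposition 10** *There is a constant $\Gamma_0$ with the following property. Suppose there is a trap of order $m$, width $L$ and size $\Gamma$, where*

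$$2m+2\le d,\qquad(300L)^m\le n^{-2},\qquad\Gamma\ge\max\{\Gamma_0,\log n\}.$$

*Suppose also that $\Pi_1<\Gamma^{-4}$, or that $g$ is constant and $\Pi_0<\Gamma^{-4}$. Then $W\ge c\,\Gamma^{-17}$.*

**Proof** For any learning rule, the standard two-point argument gives $W\ge c/\sqrt n$: use a one-point marginal and $\eta=1/2\pm c/\sqrt n$. We may therefore assume $n\ge\Gamma^{34}$. Set

$$N=\lfloor n\Gamma^{-34}\rfloor,\qquad M=\lfloor n\Gamma^{-12}\rfloor,\qquad\tau=\Gamma^{-16}\lambda n.$$

The proof has four steps, throughout which $\Gamma_0$ is taken large enough.

**Step 1.** We first dispose of machines that fit noise. Apply Lemma 5 to $\mathcal X'$. In case (a), Lemma 6 applies with $\xi=\Gamma^{-16}$ and $\Gamma^{34}\le R\le2\Gamma^{34}$, and we are done.

So assume (b), and let $\Psi(x)$ be the component of $\Phi(x)$ orthogonal to $H_0$. Let $V$ be the space of functions on $\mathcal X'$ spanned by $H_0$ and the affine functions. Its dimension is at most $2N+2m+3\le M$. On $\mathcal X'$ we can write

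$$f_T=f_V+\langle h_T,\Psi\rangle,\qquad f_V\in V.$$

By (2),

$$\|h_T\|^2\tau\le\phi(0)\,n\,\Gamma^{-16}.\tag{8}$$

**Step 2.** We now construct the distribution. Fix a basis of $V$, and choose $\dim V$ points $x^i\in\mathcal X'$ to maximize the absolute determinant of its values. By Cramer's rule, there are continuous functions $\chi_i$ with $|\chi_i|\le1$ such that $f=\sum_if(x^i)\chi_i$ for all $f\in V$. The map

$$F(x)=\Big(\frac{(\chi_i(x))_i}{\sqrt{2M}},\ \frac{\Psi(x)}{\sqrt{2\tau}}\Big)$$

has norm at most $1$. Choose $A$ and $b$ by Lemma 7. Since $F$ is continuous, we can replace each $\pi_j$ by the uniform measure on a fine grid of at least $M$ points in its support, and still have

$$\Big\|\sum_j\mu_j\int F\,d\pi_j\Big\|\le9\,\Gamma n^{-2}.\tag{9}$$

Apply Lemma 8 to each of these measures to obtain $\pi_j'$.

Let $Z$ consist of the atoms of all the $\pi_j'$ together with the points $x^i$. Then $|Z|\le4\Gamma M$. Let $U$ be uniform on $Z$, put $\bar p=\sum p_j\in[1,\Gamma]$, and define $P$ by

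$$P_X=(1-\Gamma^{-3})\sum_j\frac{p_j}{\bar p}\,\pi_j'+\Gamma^{-3}U,\qquad\eta(x)=\bar\eta(z'(x)).$$

The log-odds are affine and bounded by $\theta_*+2\beta=B$, so $P\in\mathcal L_B$. On the support of $\pi_j'$ we have $\eta=\eta_j$.

Each pair in $Z\times\{\pm1\}$ has probability at least $c\,\Gamma^{-4}/M\ge c\,\Gamma^8/n$, and there are at most $n$ such pairs. Let $E$ be the event that all their empirical frequencies are within a factor $1\pm\Gamma^{-3}$ of their probabilities. By Chernoff's bound,

$$\Pr(E)\ge1-2n\exp(-c\,\Gamma^2)\ge\tfrac12.$$

We work on $E$ from now on.

**Step 3.** We compare the loss of $f_T$ with that of $\tilde g(x)=g(z(x))$. This function is affine and $|\tilde g|\le G\le\Gamma$, so its price is less than $\Gamma^{-3}$.

We have $0\le\phi\le\Gamma$ on $[-G-2,G+2]$. By convexity, $\phi$ is $\Gamma$-Lipschitz on $[-G-1,G+1]$. Using an approximation of $\tilde g$ as a competitor in (1), we obtain

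$$R_{\phi,T}(f_T)\le R_{\phi,T}(\tilde g)+\Gamma^{-2}+\Gamma^{-6}.$$

On $E$, the empirical and true $\phi$-risks of every function agree to within a factor $1\pm\Gamma^{-3}$. As $R_{\phi,P}(\tilde g)\le\Gamma$, it follows that

$$R_{\phi,P}(f_T)-R_{\phi,P}(\tilde g)\le K\Gamma^{-2}.$$

The component $\Gamma^{-3}U$ contributes at least $-\Gamma^{-2}$ to this difference. Removing it and multiplying by $\bar p/(1-\Gamma^{-3})$ gives

$$\sum_jp_j\int\big[C(\eta_j,f_T)-C(\eta_j,g_j)\big]\,d\pi_j'\le K/\Gamma.\tag{10}$$

**Step 4.** Finally we show that the averages of $f_T$ nearly satisfy (T1). On $E$, both labels occur at every $x^i$. Since $\phi(-|t|)\ge|\phi'(0)||t|$, inequality (2) gives $|f_T(x^i)|\le Kn$. By (8), also $|f_V(x^i)|\le Kn$.

The measures $\pi_j'$ and $\pi_j$ agree on $V$. So (9) and the Cauchy–Schwarz inequality give

$$\Big|\sum_j\mu_j\int f_V\,d\pi_j'\Big|\le Kn\sqrt M\cdot\sqrt{2M}\cdot9\,\Gamma n^{-2}\le K\Gamma^{-11}.$$

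For the other part of $f_T$, we use (9), Lemma 8 and (8), together with $n/M\le2\Gamma^{12}$:

$$\Big|\sum_j\mu_j\int\langle h_T,\Psi\rangle\,d\pi_j'\Big|\le\|h_T\|\Big(9\,\Gamma n^{-2}\sqrt{2\tau}+\Gamma\sqrt{3\tau/M}\Big)\le K/\Gamma.$$

By (T1), $\sum\mu_jg_j=0$. Combining these bounds with (10), we get

$$\sum_j\int D_j(f_T)\,d\pi_j'\le K/\Gamma\le1.$$

By (T2), the left side is at least

$$4\,\pi_0'\{\operatorname{sign}f_T=\operatorname{sign}(2\eta_0-1)\}-1.$$

Hence $f_T$ has the wrong sign on at least half of the mass of $\pi_0'$. By (T3), $\mathcal E(f_T)\ge\Gamma^{-2}/4$ on $E$, and so $W\ge\Gamma^{-2}/8$. ■

**Proof of Theorem 9** (Parts 1 and 2) Let $l$ attain the minimum defining $\rho$, and put

$$m=\lfloor l/2\rfloor-1,\qquad L=L_0n^{-2/m},\qquad r=L/m^2.$$

Then $m\ge\max\{2,l/4\}$, $2m+2\le d$ and $(300L)^m\le n^{-2}$. Also $\Lambda=e^4$, $m\le\rho$ and $1/L\le K\rho^8$. Under (A2), $\delta(r)\ge cr^K$.

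Theorem 4 therefore provides a trap of size $\Gamma=\rho^K$, with $g$ constant if $\gamma=1/2$. Increasing $K$ ensures $\Gamma\ge\max\{\Gamma_0,\log n\}$. By Proposition 10, either the relevant price is at least $\Gamma^{-4}$ or $W\ge c\,\Gamma^{-17}$. Since $\rho\ge6$, the constant $c$ can be absorbed into the exponent.

(Part 3) Put $m=\lceil\log n\rceil$ and $L=L_0e^{-2}$, so that again $2m+2\le d$ and $(300L)^m\le n^{-2}$. Fix $r\in(0,L/2]$ with $4\sqrt{r/L}\le\varepsilon/40$. Now $r$ and $\delta(r)$ do not depend on $n$, and $\Lambda\le(en)^{\varepsilon/40}$.

For large $n$, Theorem 4 thus provides a trap of size $\Gamma=n^{\varepsilon/20}\ge\max\{\Gamma_0,\log n\}$. If $\Pi_1<n^{-\varepsilon}$, Proposition 10 gives $W\ge c\,n^{-17\varepsilon/20}$. This exceeds $n^{-\varepsilon}$ for large $n$. ■

For the standard SVM, the condition on prices disappears.

**Corollary 11** *For each $B>0$ there is a $\kappa$ such that the SVM with hinge loss and offset satisfies*

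$$W\ge\rho(n,d)^{-\kappa}\ge(d\,n^{1/d})^{-\kappa}$$

*for all $n\ge1$ and $d\ge6$, every continuous kernel and every $\lambda>0$. In particular, $W<(2d)^{-\kappa}$ requires $n>2^d$.*

*For a non-zero kernel, the bound also holds when $\lambda$ is chosen from the data in any way, subject to $\lambda\ge\rho^\kappa\max_xk(x,x)/n$.*

**Proof** Here $\gamma=1/2$ and $\Pi_0=0$, so the first claim is Theorem 9, part 1.

For the second, take $\kappa$ large enough that $\rho^\kappa\ge\Gamma^{16}$. In Step 1 of Proposition 10, use $H_0=\{0\}$ and $\tau=\max_xk(x,x)$ in place of Lemma 5. Then $P$ and $E$ do not depend on $\lambda$, and (8) holds for all permitted $\lambda$ at once. The remaining steps are unchanged. ■

The condition on $B$ in Theorem 9 cannot be weakened in general. Consider the loss $\frac13(1-t)_+^2+\frac23(1-t)_+$, which Bartlett and Tewari use as their example. It has $\gamma=3/4$ and $\theta_*=\log3$.

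For $B\le\log3$, Proposition 1 applies with $f^*(\theta)=2\tanh(\theta/2)$, and $\max\{W,\Pi_1\}$ can be made $O(n^{-c})$ in every dimension. For $B>\log3$, Theorem 9 shows that it is at least $(d\,n^{1/d})^{-\kappa}$ for every machine. The value $\log 3$ is also exactly the threshold beyond which the limiting fraction (3) can fall below one. For this loss, the curse of dimensionality begins at the same point as sparseness.

## 5. Conclusion

Sparseness was known to conflict with estimating conditional probabilities. We have shown that, in the worst case over logistic models, it also conflicts with classifying from few examples. For the SVM with offset, no continuous kernel chosen in advance avoids the conflict. More generally, for losses of polynomial growth and machines that penalize affine functions lightly, identifying the conditional probabilities in the model is necessary for a dimension-free polynomial rate.

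Several questions remain. We do not know whether the condition on $\Pi_1$ can be dropped when $\gamma>1/2$, or whether $\lambda$ may be tuned over all positive values. Kernels learned from the data are not covered. Our exponent $\kappa$ is large, and we have not tried to optimize it. Finally, our marginals are chosen against the kernel. When the marginal has a density bounded above and below, a sparse loss with $\gamma>1/2$ may do much better than the hinge loss.
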